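\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\term}[1]{\text{\textcircled{\scriptsize #1}}}
\DeclareMathOperator{\smax}{smax}

\begin{document}
\title{When the convergence bound of the ADAM-Optimizer holds:
sharp rates and the H\"older threshold $1/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
The ADAM-Optimizer with step size $\eta/\sqrt t$ was claimed to have regret
$O(\sqrt T)$ on convex error functions. This claim is false in general. We
replace it by a bound for the unchanged algorithm and prove a matching lower
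bound. If the error functions have $\nu$-H\"older gradients, up to a total
drift $V$ and a total noise $N$, the worst-case regret has the order
$\min\{T,\,T^{\pi}+V\sqrt T+N\}$. Here $\pi=\max\{1/2,(1-2\nu)/(1-\nu)\}$
for a positive stabilizer $\epsilon$, and $\pi=1-\nu/2$ for $\epsilon=0$. For
a fixed convex function and $\epsilon>0$, the claimed rate is thus valid
exactly when $\nu\ge1/3$. For $\nu>1/3$ no boundedness assumption is needed:
the weights converge to a minimizer, and the last iterate has error
$o(1/\sqrt T)$. For $\nu\le1/3$ the weights can escape to infinity.
\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{T}{he} ADAM-Optimizer of Kingma and Ba \cite{KB} is a standard
tool for training neural networks. It was published with the claim that its
error sum, or regret, $R(T)$ is $O(\sqrt T)$ for convex error functions,
provided that gradients and weights stay bounded. Bock, Goppold and Wei\ss{}
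\cite[Theorem 4.4]{BGW} revised the argument and stated a bound of this order
subject to one conjecture. Akrout and Tweed \cite{AT} disproved the
conjecture. The argument also needs $t\hat v_t$ to be nondecreasing, and this
gap cannot be closed. Reddi, Kale and Kumar \cite{RKK} obtained linear regret
for $\beta_1<\sqrt{\beta_2}$, and Heilman and Mohanty \cite{HM} for all decay
rates. Their examples use a projection and error functions that keep
changing.

The rate $O(\sqrt T)$ can be recovered by altering the second moment
\cite{RKK,AMMC}. For the unchanged update there are bounds on the gradient
norm of smooth functions \cite{DBBU,ZCSSL,Wang}, rates under non-uniform
smoothness \cite{VSB}, and results for H\"older smooth functions with
mini-batch noise \cite{OI}. Ibragimov and Jentzen \cite{IJ} prove that bounded
runs converge on Kurdyka--\L ojasiewicz functions with locally Lipschitz
gradient, for step sizes $t^{-\omega}$ with $3/4<\omega\le1$. To our
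knowledge, it has remained open for which problems the rate of \cite{BGW} is
true and what the correct rate is for the others.

We answer both questions in terms of smoothness, drift and noise.
Theorem~\ref{thm:main} bounds the error sum for every problem admitted in
\cite{BGW}. It uses no conjecture, and it needs only one of the two conditions
$\lambda<1$ and $\gamma<1$ imposed there. Theorem~\ref{thm:lower} shows that
the resulting order is attained for every admissible choice of the parameters.
Theorems~\ref{thm:fixed} and~\ref{thm:single} concern one fixed convex
function. Above the H\"older exponent $1/3$ we obtain more than was claimed in
\cite{BGW}, without the boundedness assumptions. Below it the claim fails,
although there is no noise, no projection and no change of the error function.

\section{Error functions}

The weights of a model form a vector $w\in\R^d$. In training step $t$ we
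evaluate a convex differentiable error function $e_t$ at the current weights
$w_t$ and obtain $g_t=\nabla e_t(w_t)$. All norms are Euclidean.

\begin{definition}\textbf{(Smoothness)}
Let $0<\nu\le1$. A function $f$ is $(L,\nu)$-smooth on a convex set if
$\|\nabla f(w)-\nabla f(w')\|\le L\|w-w'\|^\nu$ on this set.
\end{definition}

Integration along a segment gives for such a function
\begin{equation}\label{eq:descent}
f(w')\le f(w)+\ip{\nabla f(w)}{w'-w}+L\|w'-w\|^{1+\nu}.
\end{equation}
We do not require the $e_t$ to be smooth. We compare them with smooth
reference functions $f_t$, which the algorithm does not know and which need
not be convex. Below, $\epsilon\ge0$ is the stabilizer of the optimizer.

\begin{definition}\textbf{(Drift and noise)}
Let $f_1,\dots,f_T$ be differentiable on a ball $\mathcal B$ containing the
weights, and put $\xi_t=g_t-\nabla f_t(w_t)$. The drift and the noise are
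\[
V_T=\sum_{t=1}^{T-1}\sup_{w\in\mathcal B}|f_{t+1}(w)-f_t(w)|,\qquad
N_T=\sum_{t=1}^T\frac{\|\xi_t\|^2}{\epsilon+\|\xi_t\|}.
\]
\end{definition}

We read $0/0$ as $0$. For a fixed smooth function $e_t=f_t=e$ both quantities
vanish. In mini-batch training one may take the full training error as $f_t$.
The drift is the variation budget of \cite{BGZ}. A related separation of noise
and variation is used for optimistic methods in \cite{Sachs}.

\section{Moment estimates -- ADAM}

\subsection{ADAM-Optimizer}

\begin{definition}\textbf{(Update rule)}
Let $\eta>0$, $\epsilon\ge0$, $\beta_1\in[0,1)$, $\beta_2\in(0,1)$,
$\lambda\in(0,1]$ and $\beta_{1,t}=\beta_1\lambda^{t-1}$. Starting from $w_1$
and $m_0=v_0=0$, compute coordinatewise
\begin{align*}
m_t&=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t,&
v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2,&
\hat v_t&=v_t/(1-\beta_2^t),\\
h_t&=\epsilon+\sqrt{\hat v_t},&
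u_t&=m_t/h_t,&
w_{t+1}&=w_t-\alpha_tu_t,
\end{align*}
where $\alpha_t=\eta_t/(1-\beta_1^t)$ and $\eta_t=\eta t^{-\omega}$. Unless
stated otherwise, $\omega=1/2$.
\end{definition}

Put $b=\lim_t\beta_{1,t}$, so that $b=0$ for $\lambda<1$ and $b=\beta_1$ for
$\lambda=1$. Throughout, the parameters are \emph{admissible}, by which we
mean
\[
b^2<\sqrt{\beta_2}\quad\text{if }\epsilon>0,\qquad\qquad
b^2<\beta_2\quad\text{if }\epsilon=0.
\]
For $\lambda<1$, the case of \cite{BGW}, this is no restriction. For constant
momentum and $\epsilon>0$ it is their condition
$\gamma=\beta_1^2/\sqrt{\beta_2}<1$. We include $\epsilon=0$ because
\cite{BGW} states the algorithm with $\epsilon>0$ but calculates without it.

\subsection{Size of the steps}

The letters $c,C>0$ and $\varrho\in(0,1)$ denote constants that may change
from line to line, and $A\asymp B$ means $cB\le A\le CB$.

Since $|m_{t,i}|\le\max_{r\le t}|g_{r,i}|$ and
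$\hat v_{t,i}\ge(1-\beta_2)\beta_2^t\max_{r\le t}g_{r,i}^2$, we have
\begin{equation}\label{eq:early}
|m_{t,i}|\le C_t\sqrt{\hat v_{t,i}}
\end{equation}
with $C_t$ independent of the gradients. If $b^2<\beta_2$, then $C_t$ can be
taken independent of $t$. To see this, choose $b<\bar b<\sqrt{\beta_2}$ and
apply the Cauchy--Schwarz inequality to
$|m_{t,i}|\le C\sum_{r\le t}\bar b^{\,t-r}|g_{r,i}|$. Hence, if $\|g_t\|\le G$,
the number $U=\sup_t\|u_t\|$ satisfies
\begin{equation}\label{eq:U}
U\le G/\epsilon\quad\text{if }\epsilon>0,\qquad\qquad
U\le C\sqrt d\quad\text{if }b^2<\beta_2.
\end{equation}

The $\alpha_t$ decrease, and $\eta_t\le\alpha_t\le\eta_t/(1-\beta_1)$.
For real numbers $F_t$ and nonincreasing $\vartheta_t\ge0$, summation by parts
gives
\begin{equation}\label{eq:abel}
\sum_{t=k}^T\frac{F_t-F_{t+1}}{\alpha_t}\le\frac{\max F-\min F}{\eta_T},
\qquad
\sum_{t=k}^T\vartheta_t(F_t-F_{t-1})\le2\vartheta_k\max|F|,
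\end{equation}
where the extrema run over the indices that occur.

\section{Convergence proof}

Up to and including Theorem~\ref{thm:main}, constants depend only on
$\beta_1,\beta_2,\lambda,\nu$. The first lemma replaces both the conjecture
and the monotonicity of $t\hat v_t$. Its term $Q_t$ is the kinetic energy known
from continuous-time models of ADAM \cite{BB,SG}.

\begin{lemma}\label{lem:energy}
There are constants $t_0\ge1$, $\mu>0$ and numbers $S_t\ge0$ with
\begin{align}
S_t-S_{t-1}+3\mu S_t&\le\ip{g_t}{u_t}&&(t>t_0),\label{eq:energy}\\
\epsilon\|u_t\|^2\le\ip{m_t}{u_t}\le CS_t,\qquad
\|m_t-\epsilon u_t\|&\le CS_t&&(t\ge1).\label{eq:control}
\end{align}
If $\|g_t\|\le G$ for all $t$, then $S_t\le C\sqrt d\,G$ for $t\le t_0$.
\end{lemma}

\begin{proof}
Put $\|x\|_t^2=\sum_ix_i^2/h_{t,i}$, $Q_t=\|m_t\|_t^2=\ip{m_t}{u_t}$ and
$P_t=\sum_i\hat v_{t,i}/h_{t,i}$. We have
\[
\hat v_t=\theta_t\hat v_{t-1}+(1-\theta_t)g_t^2,\qquad
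\theta_t=\beta_2\frac{1-\beta_2^{t-1}}{1-\beta_2^t}\le\beta_2,\qquad
\theta_t\to\beta_2 .
\]
Thus $h_t\ge\sqrt{\theta_t}\,h_{t-1}$. For $t\ge2$ this gives
$\|\beta_{1,t}m_{t-1}\|_t^2\le\gamma_tQ_{t-1}$, where
$\gamma_t=\beta_{1,t}^2/\sqrt{\theta_t}\to b^2/\sqrt{\beta_2}<1$. From
$(1-\beta_{1,t})g_t=m_t-\beta_{1,t}m_{t-1}$ we obtain
\[
\ip{g_t}{u_t}\ge\frac{Q_t-\gamma_tQ_{t-1}}{2(1-\beta_{1,t})},\qquad
\|g_t\|_t^2\le\frac{2(Q_t+\gamma_tQ_{t-1})}{(1-\beta_1)^2}.
\]
Moreover $P_t\le\sqrt{\theta_t}P_{t-1}+\|g_t\|_t^2$. So there are
$A_1>A_2>0$, $A_3>0$ and $t_0$ such that for $t>t_0$
\[
\ip{g_t}{u_t}\ge A_1Q_t-A_2Q_{t-1},\qquad
0\ge P_t-\sqrt{\beta_2}P_{t-1}-A_3(Q_t+Q_{t-1}).
\]
Let $A_4=(A_1-A_2)/(3A_3)$ and
$S_t=(A_2+A_3A_4)Q_t+A_4\sqrt{\beta_2}P_t$. Adding $A_4$ times the second
inequality to the first yields
\[
\ip{g_t}{u_t}+S_{t-1}\ge(A_1-A_3A_4)Q_t+A_4P_t\ge(1+3\mu)S_t
\]
for some $\mu>0$. Next, $h_t\ge\epsilon$ gives $\epsilon\|u_t\|^2\le Q_t$, and
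\[
\|m_t-\epsilon u_t\|\le\sum_i\frac{\sqrt{\hat v_{t,i}}\,|m_{t,i}|}{h_{t,i}}
\le\sqrt{P_tQ_t}\le CS_t .
\]
Finally $P_t\le\sum_i\sqrt{\hat v_{t,i}}\le\sqrt d\,G$, and \eqref{eq:early}
gives $Q_t\le CP_t$ for $t\le t_0$.
\end{proof}

In the second lemma we split off the momentum as in \cite{AMMC}. We measure
distances in a fixed norm and charge the whole adaptive part of the step to
$S_t$.

\begin{lemma}\label{lem:step}
Let $w^*\in\R^d$ be arbitrary, $x_t=w_t-w^*$, $J_t=\ip{m_t}{x_{t+1}}$ and
$\kappa_t=\beta_{1,t}/(1-\beta_{1,t})$. Then
\[
e_t(w_t)-e_t(w^*)\le
\frac{\epsilon(\|x_t\|^2-\|x_{t+1}\|^2)}{2\alpha_t}
+\kappa_t(J_t-J_{t-1})+C(\|x_t\|+\eta)S_t .
\]
\end{lemma}

\begin{proof}
By convexity the left side is at most $\ip{g_t}{x_t}$. Since
$g_t=m_t+\kappa_t(m_t-m_{t-1})$ and $x_{t+1}=x_t-\alpha_tu_t$,
\begin{align*}
\ip{g_t}{x_t}&=\ip{m_t}{x_t}+\kappa_t(J_t-J_{t-1})
+\kappa_t\alpha_t\ip{m_t}{u_t},\\
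\ip{m_t}{x_t}&=\frac{\epsilon(\|x_t\|^2-\|x_{t+1}\|^2)}{2\alpha_t}
+\frac{\epsilon\alpha_t}{2}\|u_t\|^2+\ip{m_t-\epsilon u_t}{x_t}.
\end{align*}
Now apply \eqref{eq:control}.
\end{proof}

\begin{definition}\textbf{(Error sum)}
The error sum with respect to a point $w^*$ is
$R(T)=\sum_{t=1}^T\big(e_t(w_t)-e_t(w^*)\big)$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $0<\omega<1$. Suppose that $\|g_t\|\le G$ for $t\le T$ and that
$w_1,\dots,w_{T+1}$ lie in $\mathcal B=\{w:\|w-w^*\|\le D\}$. Let
$f_1,\dots,f_T$ be any functions that are $(L,\nu)$-smooth with
$\|\nabla f_t\|\le G$ on $\mathcal B$. Then
\[
R(T)\le\frac{\epsilon D^2}{2\eta_T}
+C(D+\eta)\Big(\sqrt d\,G+\frac{GD+V_T}{\eta_T}
+\sum_{t=1}^T(\Lambda_t+\Xi_t)\Big),
\]
where
\[
\Lambda_t=\min\Big\{LU^{1+\nu}\eta_t^\nu,\
\epsilon\Big(\frac{L\eta_t^\nu}{\epsilon}\Big)^{\frac2{1-\nu}}\Big\},\qquad
\Xi_t=\min\Big\{U\|\xi_t\|,\ \frac{\|\xi_t\|^2}{\epsilon}\Big\}.
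\]
Both second entries are omitted if $\epsilon=0$, and that of $\Lambda_t$ is
omitted if $\nu=1$.
\end{theorem}

\begin{proof}
We sum Lemma~\ref{lem:step} and use \eqref{eq:abel} with $|J_t|\le GD$:
\begin{equation}\label{eq:RS}
R(T)\le\frac{\epsilon D^2}{2\eta_T}+2\kappa_1GD+C(D+\eta)\sum_{t=1}^TS_t .
\end{equation}
The indices $t\le t_0$ contribute at most $C\sqrt d\,G$ to the last sum. For
$t>t_0$, \eqref{eq:energy} and \eqref{eq:descent} give
\[
S_t-S_{t-1}+3\mu S_t\le
\underbrace{\frac{f_t(w_t)-f_t(w_{t+1})}{\alpha_t}}_{\term1}
+\underbrace{L\alpha_t^\nu\|u_t\|^{1+\nu}}_{\term2}
+\underbrace{\|\xi_t\|\,\|u_t\|}_{\term3}.
\]

For $\term1$ put $f_{T+1}=f_T$ and $F_t=f_t(w_t)-f_t(w^*)$, so $|F_t|\le GD$.
The numerator is at most $F_t-F_{t+1}+2\sup_{\mathcal B}|f_{t+1}-f_t|$. By
\eqref{eq:abel} these terms add up to at most $2(GD+V_T)/\eta_T$.

Term $\term2$ is at most $CLU^{1+\nu}\eta_t^\nu$. For $\nu<1$, $A\ge0$, $B>0$
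and $r\ge0$ we also have
\[
Ar^{1+\nu}\le Br^2+B(A/B)^{2/(1-\nu)},
\]
as one sees by distinguishing whether $r^{1-\nu}\ge A/B$. By
\eqref{eq:control} we can choose $B=c\epsilon$ with $B\|u_t\|^2\le\mu S_t$.
Thus for $\epsilon>0$ and $\nu<1$
\begin{equation}\label{eq:young}
L\alpha_t^\nu\|u_t\|^{1+\nu}\le
\mu S_t+C\epsilon(L\eta_t^\nu/\epsilon)^{2/(1-\nu)} .
\end{equation}
In all cases $\term2\le\mu S_t+C\Lambda_t$.

The same argument with $\nu=0$ and $A=\|\xi_t\|$ gives
$\term3\le\mu S_t+C\Xi_t$.

Summing over $t_0<t\le T$, we arrive at
\[
\mu\sum_{t_0<t\le T}S_t\le C\sqrt d\,G+\frac{2(GD+V_T)}{\eta_T}
+C\sum_{t=1}^T(\Lambda_t+\Xi_t).
\]
Together with \eqref{eq:RS} this is the assertion.
\end{proof}

From now on constants may depend on all parameters of the algorithm and on
$d,D,G,L,\nu$. They never depend on the horizon, the drift or the noise.

\begin{corollary}\label{cor:rate}
Under the assumptions of Theorem~\ref{thm:main} with $\omega=1/2$,
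\[
R(T)\le C\min\{T,\ T^\pi+V_T\sqrt T+N_T\},\qquad
\pi=\begin{cases}
1/2,&\epsilon>0,\ \nu\ge1/3,\\
(1-2\nu)/(1-\nu),&\epsilon>0,\ \nu<1/3,\\
1-\nu/2,&\epsilon=0 .
\end{cases}
\]
\end{corollary}

\begin{proof}
Convexity gives $R(T)\le GDT$. By \eqref{eq:U} we have
$\Xi_t\le C\|\xi_t\|^2/(\epsilon+\|\xi_t\|)$ and $\Lambda_t\le Ct^{-\nu/2}$.
For $\epsilon>0$ and $\nu<1$ we also have $\Lambda_t\le Ct^{-\nu/(1-\nu)}$.
So $\Lambda_t\le Ct^{\pi-1}$ in every case, and $\pi\ge1/2$.
\end{proof}

For a fixed function above the threshold, the bounds $G$ and $D$ need not be
assumed, and no averaging is required.

\begin{theorem}\label{thm:fixed}
Let $\epsilon>0$ and $\nu>1/3$. Let $e_t=e$ be convex and $(L,\nu)$-smooth on
$\R^d$, and suppose that $e$ has a minimizer. Then for every $w_1$ and every
$\eta>0$ the weights $w_t$ converge to a minimizer, and
\[
e(w_t)-\min e=o(1/\sqrt t).
\]
In particular $R(T)=o(\sqrt T)$ with respect to any minimizer.
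\end{theorem}

\begin{proof}
Here constants may depend on $e$ and $w_1$. Put $\Delta_t=e(w_t)-\min e$ and
$E_t=\Delta_t+\alpha_tS_{t-1}$. Let $\tau=\nu/(1-\nu)>1/2$, or $\tau=1$ if
$\nu=1$. For large $t$ we have
$L\alpha_t^\nu\|u_t\|^{1+\nu}\le\mu S_t+Ct^{-\tau}$. This is
\eqref{eq:young} if $\nu<1$, and follows from \eqref{eq:control} and
$\alpha_t\to0$ if $\nu=1$. With \eqref{eq:descent} and \eqref{eq:energy} we get
for large $t$
\begin{equation}\label{eq:E}
E_{t+1}\le E_t-\mu\alpha_tS_t+C\alpha_tt^{-\tau}.
\end{equation}
The last term is summable. Hence $E_t$ is bounded and
$\sum_t\alpha_tS_t<\infty$. A step of length one against the gradient in
\eqref{eq:descent} shows $\|g_t\|\le\Delta_t+L$. So $g_t$, $m_t$ and $h_t$ are
bounded.

\emph{Convergence of the weights.} Multiply Lemma~\ref{lem:step} by
$\alpha_t$ and use \eqref{eq:abel}. For every $w^*$, with
$X=\max_{k\le t\le T+1}\|x_t\|$,
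\begin{equation}\label{eq:window}
\sum_{t=k}^T\alpha_t\big(e(w_t)-e(w^*)\big)+\frac\epsilon2\|x_{T+1}\|^2
\le\frac\epsilon2\|x_k\|^2+C\alpha_k\max_{k-1\le t\le T}|J_t|
+C(1+X)\sum_{t=k}^T\alpha_tS_t .
\end{equation}
Here $|J_t|\le CX$. Take a minimizer $w^*$ and $k=1$. As $T$ is arbitrary, we
obtain $X^2\le C(1+X)$. So the weights are bounded and
$\sum_t\alpha_t\Delta_t<\infty$. Since $\sum_t\alpha_t=\infty$, a subsequence of
the weights converges to a minimizer. Take this minimizer as $w^*$ and let
$k\to\infty$ along the subsequence. The right side of \eqref{eq:window} tends
to zero uniformly in $T$, so the whole sequence converges.

\emph{The last iterate.} As in \cite{SZ}, we compare with an earlier iterate.
Let $T$ be large, $T/2\le k\le T$ and $w^*=w_k$. Then $x_k=0$ and $J_{k-1}=0$.
For $k\le t\le T$ we have $\|m_t\|\le C\|u_t\|\le C\sqrt{S_t}$. Since
$\sum_{r=k}^T\alpha_r^2\le C$, also
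$\|x_{t+1}\|\le C(\sum_{r=k}^TS_r)^{1/2}$. Thus $|J_t|\le C\sum_{r=k}^TS_r$.
All $\alpha_t$ in this window are comparable, and
$E_t-E_k\le\Delta_t-\Delta_k+\alpha_tS_{t-1}$ for $t>k$. So \eqref{eq:window}
and \eqref{eq:E} give
\begin{equation}\label{eq:last}
\sum_{t=k}^T\alpha_t(E_t-E_k)\le C\sum_{t=k}^T\alpha_tS_t
\le C\Big(E_k-E_{T+1}+CT^{-\tau}\sum_{t=k}^T\alpha_t\Big).
\end{equation}
Let $\mathcal E(n)=\min\{E_t:T+1-n\le t\le T+1\}$. We claim that
\[
\mathcal E(\lfloor n/2\rfloor)\le\mathcal E(n)+CT^{-\tau}
\qquad(1\le n\le T/2).
\]
For $n=1$ this follows from \eqref{eq:E}. For $n\ge2$ let $k$ attain the
minimum $\mathcal E(n)$. We may assume $k<T+1-\lfloor n/2\rfloor$. Then
$E_k\le E_{T+1}$, and all terms on the left of \eqref{eq:last} are
nonnegative. The last $\lfloor n/2\rfloor$ of them carry a fixed fraction of
$\sum_{t=k}^T\alpha_t$, which proves the claim. By iteration,
\[
E_{T+1}\le\mathcal E(\lfloor T/2\rfloor)+CT^{-\tau}\log T .
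\]
Both terms are $o(T^{-1/2})$, the first because $\sum_t\alpha_tE_t<\infty$.
\end{proof}

\section{Sharpness proof}

A starting point and a sequence $(g_t)$ determine all weights. We call these
weights the run \emph{driven} by $(g_t)$. We first choose the gradients and
then construct a convex function that produces them. This order of
construction is used in \cite{Toint} for ADAM on a nonconvex function and in
\cite{GTD} for cycles of the heavy-ball method. That sign descent can fail on
a fixed nonsmooth convex function was shown in \cite{KRSJ}.

Let $\one=(1,1,1)$, and let $a_t\in\R^3$ have the entry $2$ in the coordinate
$i\equiv t \pmod 3$ and $-1$ in the other two. We use the gradients
\begin{equation}\label{eq:grad}
g_t=s(a_t+k\one),\qquad 0<s\le1,\quad0\le k\le1,
\end{equation}
and put $\sigma=s/(\epsilon+s)$. Each coordinate sees the three-periodic
pattern of \cite{RKK}, whose limiting moments and direction of motion were
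determined in \cite{HM}. We need the size of this motion, and we shall show
that three shifted copies of the pattern are the gradients of one convex
function.

Coordinate $i$ has \emph{age} $j=(t-i)\bmod3$ at time $t$. Ages are always
read modulo $3$. For $j=0,1,2$ put $p_j(\beta)=\beta^j/(1+\beta+\beta^2)$, with
$0^0=1$, and
\[
M_j=3p_j(b)-1+k,\qquad H_j=\sqrt{(1-k)^2+(3+6k)p_j(\beta_2)},\qquad
W_j=\frac{s}{\epsilon+sH_j},\qquad\bar u_j=M_jW_j .
\]
Summing the geometric series shows that a coordinate of age $j$ has
$m_{t,i}=s(M_j+O(\varrho^t))$ and $\hat v_{t,i}=s^2(H_j^2+O(\varrho^t))$. Here
and in the next lemma, constants do not depend on $s$ and $k$. We have
$M_0>M_1\ge M_2$ and $M_0-M_2\asymp H_j\asymp1$. Also
$H_0-H_1\asymp H_1-H_2\asymp1$. Since $1/W_j=\epsilon/s+H_j$, it follows that
\begin{equation}\label{eq:W}
W_j\asymp\sigma,\qquad W_1-W_0\asymp W_2-W_1\asymp\sigma^2 .
\end{equation}
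Using $\sum_jp_j(b)=1$, we obtain
\begin{equation}\label{eq:motion}
\sum_j\bar u_j=k\sum_jW_j-Z,\qquad
Z=\sum_{i<j}\big(p_i(b)-p_j(b)\big)(W_j-W_i)\asymp\sigma^2 .
\end{equation}

\begin{lemma}\label{lem:cycle}
Let $0<\omega<1$. For every $s\in(0,1]$ there are $k\asymp\sigma$ and a
starting point such that the run $(y_t)$ driven by \eqref{eq:grad} satisfies
\[
\|y_t\|\le C\sigma\eta_t\quad(t\ge1),\qquad\qquad
\ip{a_t-a_i}{y_t}\ge c\sigma\eta_t\quad(t>t_1,\ i\not\equiv t).
\]
The integer $t_1$ does not depend on $s$.
\end{lemma}

\begin{proof}
The sum $\sum_j\bar u_j$ is negative at $k=0$ by \eqref{eq:motion}. It is
positive at $k=1$, where $M_j=3p_j(b)$. Choose $k$ such that it vanishes. Then
$k\asymp\sigma$ by \eqref{eq:W} and \eqref{eq:motion}. A mean of the $M_j$ with
the comparable weights $W_j$ is now zero, so $M_0\ge c$ and $M_2\le-c$. Hence
$\bar u_0\ge c\sigma$ and $\bar u_2\le-c\sigma$.

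Define $Y_j=O(\sigma)$ by $Y_j-Y_{j+1}=\bar u_j$ and $\sum_jY_j=0$. Then
$Y_0-Y_1\ge c\sigma$ and $Y_0-Y_2\ge c\sigma$. Fix a coordinate $i$ with ages
$j(t)$. We have $u_{t,i}=\bar u_{j(t)}+O(\sigma\varrho^t)$, where
\eqref{eq:early} covers the first steps. Furthermore
\[
\sum_{r\ge t}\eta_r\bar u_{j(r)}
=\eta_tY_{j(t)}-\sum_{r>t}(\eta_{r-1}-\eta_r)Y_{j(r)}
=\eta_tY_{j(t)}+O(\sigma\eta_t/t),
\]
because $\eta_{r-1}-\eta_r$ decreases and the partial sums of $Y_{j(r)}$ are
$O(\sigma)$. So $y_t=\sum_{r\ge t}\alpha_ru_r$ is a well-defined run, and
$y_{t,i}=\eta_t(Y_{j(t)}+O(\sigma/t))$. Both claims follow.
\end{proof}

To join convex pieces we use a smoothed maximum. Fix a smooth even probability
density supported in $[-1/4,1/4]^n$ and rescale it by $\delta>0$. Let
$\smax_\delta$ be its convolution with the maximum of $n$ numbers. This
function is convex, and $\max\le\smax_\delta\le\max+\delta$. Its gradient is a
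probability vector, and its Hessian is bounded by $C_n/\delta$. It equals the
maximum near every point at which one argument leads by at least $\delta$.

Let $\ell_1,\dots,\ell_n$ be convex and $(L_0,\nu)$-smooth, with gradients
bounded by $G_0$. Then $\smax_\delta(\ell_1,\dots,\ell_n)$ is convex, its
gradient is bounded by $G_0$, and it has the H\"older constant
\begin{equation}\label{eq:smax}
L_0+C_nG_0(G_0/\delta)^\nu .
\end{equation}
Indeed, between points at distance $r$ the probability vector changes by at
most $\min\{2,C_nG_0r/\delta\}$ in the $1$-norm.

The next lemma takes care of the first $t_1$ steps. It adds one coordinate,
which serves as a clock.

\begin{lemma}\label{lem:clock}
Let $0<\omega<1$, $0<s\le1$ and $1\le t_1<T\le\infty$. Let $(y_t)$ be a run in
$\R^3$ driven by any sequence $(g_t)$. Let $\phi$ be convex and
$(L_0,\nu)$-smooth, with a minimizer $y^*$, with $\|\nabla\phi\|\le Bs$, and
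with $\nabla\phi(y_t)=g_t$ for $t_1<t\le T$. Suppose that
\[
\|g_n\|\le Bs,\qquad|\ip{g_n}{y}|\le Bs\sigma,\qquad|\phi(y)|\le Bs\sigma
\]
for $n\le t_1$ and $y\in\{y^*,y_1,y_2,\dots\}$. Then there are a convex
function $e$ on $\R^4$ and numbers $z_t\to z^*$ with $|z_t-z^*|\le C$ such that
\begin{enumerate}
\item $w_t=(y_t,z_t)$, $t\le T+1$, is a run of ADAM on $e$;
\item $(y^*,z^*)$ minimizes $e$, and $e(w_t)-\min e=\phi(y_t)-\phi(y^*)$ for
$t>t_1$;
\item $\|\nabla e\|\le Cs$, and $e$ is $(L_0+Cs\sigma^{-\nu},\nu)$-smooth.
\end{enumerate}
Here $C$ depends only on $B,t_1,\nu$ and the parameters of the algorithm.
\end{lemma}

\begin{proof}
Let $K\ge1$, and let $(z_t)$ be the run with $z_1=0$ driven by
$Ks\max\{t_1+1-t,0\}$. It is nonincreasing. For $t\le t_1$ its moments satisfy
$m_t\ge(1-\beta_1)Ks$ and $\sqrt{\hat v_t}\le Kst_1$. Hence
$z_t-z_{t+1}\ge2c_1\sigma$ for $t\le t_1$, with $c_1>0$ independent of $K$. Fix
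$K$ such that $Kc_1\ge2B+1$.

For $t>t_1$ and any fixed $\bar b>b$ we have $m_t\le Cs\bar b^{\,t}$ and
$h_t\ge\epsilon+cs\beta_2^{t/2}$. By admissibility the steps decay
geometrically. Together with \eqref{eq:early} this gives $z_t\to z^*$ and
$|z_t-z^*|\le C$.

Put $\zeta_r=(z_r+z_{r+1})/2$ and
\[
\ell_n(y,z)=\ip{g_n}{y}+Ks\sum_{r=n}^{t_1}(z-\zeta_r)\quad(n\le t_1),\qquad
\ell_{t_1+1}(y,z)=\phi(y).
\]
Define $e=\smax_{s\sigma}(\ell_1,\dots,\ell_{t_1+1})$. For $r\le t_1$, the
number $z_t-\zeta_r$ is at least $c_1\sigma$ if $r\ge t$ and at most
$-c_1\sigma$ if $r<t$. So at $w_t$ the piece with index $\min\{t,t_1+1\}$
leads by at least $(Kc_1-2B)s\sigma\ge s\sigma$. For $t\le T$ its gradient is
the prescribed one, which proves the first claim. In the same way the last
piece leads at $(y^*,z^*)$. As $e(y,z)\ge\phi(y)$ everywhere, the second claim
follows. The third is \eqref{eq:smax}.
\end{proof}

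\begin{theorem}\label{thm:lower}
Fix admissible parameters, $0<\nu\le1$, $G,L>0$, $d\ge4$ and a sufficiently
large $D$. There are $c>0$ and $T_0$ with the following property. For all
$T\ge T_0$ and $V,N\ge0$, some problem satisfies the assumptions of
Theorem~\ref{thm:main} with $V_T\le V$, $N_T\le N$ and
\[
R(T)\ge c\min\{T,\ T^\pi+V\sqrt T+N\}.
\]
The term $T^\pi$ is attained with one convex function $e_t=f_t=e$.
\end{theorem}

\begin{proof}
It suffices to attain $T^\pi$, $\min\{T,N\}$ and $\min\{T,V\sqrt T\}$
separately. Unused coordinates receive the gradient zero.

\emph{The term $T^\pi$.} This part works for every $0<\omega<1$. Take $k$ and
$(y_t)$ from Lemma~\ref{lem:cycle}. With $\delta=c\sigma\eta_T$ and $c$ small,
put
\[
\phi(y)=s\,\smax_\delta\big(\ip{a_1+k\one}{y},\ \ip{a_2+k\one}{y},\
\ip{a_3+k\one}{y},\ -2k\big).
\]
At $y^*=-\one$ the first three arguments equal $-3k$. Since $\delta\le k$, we
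get $\phi(y^*)=-2sk=\min\phi$. Enlarge $t_1$, independently of $s$, so that
$\ip{a_t+k\one}{y_t}\ge-k$ for $t>t_1$. For $t_1<t\le T$ this argument leads by
at least $\delta$. Hence $\nabla\phi(y_t)=g_t$ and
$\phi(y_t)-\phi(y^*)\ge sk$.

Because $\|y_t\|\le C\sigma$ and $\ip{g_n}{y^*}=-3sk$,
Lemma~\ref{lem:clock} applies with $B$ independent of $s$ and $T$. It yields a
convex function $e$ with $\|\nabla e\|\le Cs$ and H\"older constant
$Cs(\sigma\eta_T)^{-\nu}$. The run stays within a distance $C$ of the
minimizer $w^*$, and for $T\ge2t_1$
\[
R(T)\ge sk(T-t_1)\ge cs\sigma T .
\]
If $\epsilon=0$, then $\sigma=1$ and we take $s=c\eta_T^\nu$. If $\epsilon>0$
and $\nu<1$, then $\sigma\asymp s$ and we take $s=c\eta_T^{\nu/(1-\nu)}$. For
small $c$ the bounds $G$ and $L$ hold, and we obtain
\begin{equation}\label{eq:low}
R(T)\ge cT^{1-\omega\nu}\quad(\epsilon=0),\qquad
R(T)\ge cT^{1-2\omega\nu/(1-\nu)}\quad(\epsilon>0,\ \nu<1).
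\end{equation}
For $\epsilon>0$ consider also $e(w)=s\,\smax_1(w,0)$ on $\R$, with $w_1=2$,
$w^*=-1$ and $s=c/\sum_{t\le T}\alpha_t$. Since $0\le u_t\le s/\epsilon$, the
weights stay in $[1,2]$, and $R(T)\ge sT\ge cT^\omega$. For $\omega=1/2$ these
examples give $cT^\pi$ in every case.

\emph{The noise term.} Let $N>0$. Use Lemma~\ref{lem:cycle} with
$e_t(y)=\ip{g_t}{y}$, $f_t=0$ and $w^*=-\one$. Then $V_T=0$, and
$s\le\|g_t\|\le3s$ gives $N_T\le9s\sigma T$. For $T\ge T_0$,
\[
R(T)\ge3skT-Cs\sigma\sqrt T\ge cs\sigma T .
\]
The largest $s\le\min\{1,G/3\}$ with $9s\sigma T\le N$ gives
$R(T)\ge c\min\{T,N\}$.

\emph{The drift term.} As $\pi\ge1/2$, we may assume that $V$ exceeds a large
constant. Let $e_t(w)=f_t(w)=g_tw$ on $\R$, $w_1=0$ and $n\le T/2$. Put $g_t=0$
for $t\le T-n$. Afterwards use $g_t=G$ until $w_t\le-1$, then $g_t=-G/2$ until
$w_t\ge1$, and repeat. The algorithm is deterministic, so this defines a fixed
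sequence of functions.

Put $\tilde u_t=g_t/(\epsilon+|g_t|)$. If the current nonzero gradient has been
used for $l$ steps, then $m_t=g_t+O(\beta_1^l)$,
$\hat v_t=g_t^2+O(\beta_2^l)$ and $\hat v_t\ge(1-\beta_2)G^2/4$. Thus
$u_t=\tilde u_t+O(\varrho^l)$. So all steps are $O(T^{-1/2})$, and after each
switch only a bounded number of them have the wrong sign. For large $T$ it
follows that $|w_t|\le2$ and that there are at most $C(1+n/\sqrt T)$ switches.
Therefore
\[
V_T\le C(1+n/\sqrt T),\qquad\sum_t|u_t-\tilde u_t|\le C\sqrt T .
\]
By \eqref{eq:abel} with $F_t=\pm w_t$ we also have
$|\sum_tu_t|\le C\sqrt T$. Both values of the gradient satisfy
\[
g_t=(\epsilon+\tfrac34G)\,\tilde u_t+\tfrac14G\,|\tilde u_t| .
\]
Hence $\sum_tg_t\ge c_2n-C\sqrt T$, with $c_2>0$ independent of $D$. Let
$(D-2)c_2\ge3G$ and $w^*=2-D$. Then
\[
R(T)\ge(D-2)\sum_tg_t-2Gn\ge Gn-C\sqrt T .
\]
The choice $n=\lfloor\min\{T/2,cV\sqrt T\}\rfloor$ with small $c$ completes the
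proof.
\end{proof}

The threshold $1/3$ is not caused by the choice $\omega=1/2$.

\begin{corollary}
Let $\epsilon>0$, $0<\nu<1$ and $0<\omega<1$, with $d$ and $D$ as above. For one
convex $(L,\nu)$-smooth function under the assumptions of
Theorem~\ref{thm:main}, the worst-case error sum has the order
$T^\omega+T^{1-2\omega\nu/(1-\nu)}$. The best $\omega$ gives
$T^{(1-\nu)/(1+\nu)}$. For $\nu<1/3$, none of these step sizes achieves
$O(\sqrt T)$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives the upper bound. The lower bound is
\eqref{eq:low} together with the example after it. The two exponents agree at
$\omega=(1-\nu)/(1+\nu)$.
\end{proof}

The functions in Theorem~\ref{thm:lower} depend on $T$. By letting $s$ decrease
with time, we obtain functions that work for all times.

\begin{theorem}\label{thm:single}
Fix admissible parameters with $\epsilon>0$, and let $0<\nu\le1/3$ and
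$0<\delta\le\nu/(1-\nu)$. For each of the following statements there are a
convex function $e$ on $\R^4$, with a minimizer and a bounded $\nu$-H\"older
gradient, and a starting point for which the statement holds.
\begin{enumerate}
\item[(a)] $\|w_t\|\to\infty$.
\item[(b)] $w_t$ converges to a minimizer, and
$e(w_t)-\min e\asymp t^{-\nu/(1-\nu)-\delta}$ for large $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $q=\nu/(2(1-\nu))\le1/4$ and $\bar q=q+1/2$, so $\bar q(1-\nu)=1/2$. We
write $F=O_\infty(t^{-\tau})$ if $F$ is smooth for large real $t$ and
$F^{(n)}(t)=O(t^{-\tau-n})$ for every $n\ge0$. Products and smooth compositions
of such functions are estimated by the product and chain rules.

\emph{The gradients.} The function
\[
\Gamma(s,k)=\sum_j\frac{M_j}{\epsilon+sH_j}
\]
is smooth near $(0,0)$. We have $\Gamma(0,k)=3k/\epsilon$, and
$-\Gamma(s,0)\asymp s$ for $s>0$ by \eqref{eq:motion}. So
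$\partial_k\Gamma(0,0)>0>\partial_s\Gamma(0,0)$. For large $t$ let
$s(t)=t^{-q}$. In case (a) let $k(t)=0$. In case (b) define $k(t)$ for large
$t$ by the implicit function theorem from
\[
\Gamma(s(t),k(t))=t^{-(1/2-q+\delta)} .
\]
Since $1/2-q+\delta>q$, we get $k(t)=c_3t^{-q}+O_\infty(t^{-q'})$ with $c_3>0$
and $q'>q$. Extend $s$ and $k$ smoothly to $\R$, with value zero for $t\le0$.
Let $(y_t)$ be driven by $g_t=s(t)(a_t+k(t)\one)$. We are still free to
translate this run.

\emph{The steps.} Let $F=O_\infty(t^{-\tau})$, $\tau>0$, be smooth on $\R$ and
zero for $t\le0$, and let $\vartheta_r$ decay geometrically. Then
\[
\sum_{r\ge0}\vartheta_rF(t-r)
=F(t)\sum_{r\ge0}\vartheta_r+O_\infty(t^{-\tau-1}).
\]
Indeed, we may differentiate termwise and apply the mean value theorem for
$r\le t/2$, while the other terms are exponentially small. We use this for
$F=s,\,sk,\,s^2,\,s^2k,\,s^2k^2$. Up to exponentially small errors, a coordinate
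of age $j$ then has
\[
m_{t,i}=s\,(M_j+O_\infty(t^{-1})),\qquad
\hat v_{t,i}=s^2(H_j^2+O_\infty(t^{-1})),
\]
where $M_j,H_j$, and below $W_j,\bar u_j$, are evaluated at $(s(t),k(t))$. Thus
$\alpha_tu_{t,i}=\Phi_j(t)+O(\varrho^t)$ with
\begin{equation}\label{eq:Phi}
\Phi_j(t)=\eta_t\bar u_j+O_\infty(t^{-\bar q-1})
=\frac\eta\epsilon\big(3p_j(b)-1\big)t^{-\bar q}+O_\infty(t^{-\bar q-q}).
\end{equation}

\emph{The motion orthogonal to $\one$.} Put $\rho_j(t)=\ip{a_{t-j}}{y_t}$ and
$\Psi_j=\Phi_j-\Phi_{j-1}$. One step gives
\[
\rho_j(t)-\rho_{j+1}(t+1)=\Psi_j(t)-\Psi_{j+1}(t)+O(\varrho^t).
\]
Adding three steps, we get
\[
\rho_j(t)-\rho_j(t+3)=\Psi_j(t)-\Psi_j(t+3)
+\sum_{r=1}^3\big(\Psi_{j+r}(t+r)-\Psi_{j+r}(t+r-1)\big)+O(\varrho^t).
\]
The last sum is $O(t^{-\bar q-2})$ by Taylor's formula, because
$\sum_j\Psi_j'=0$. So each $\ip{a_i}{y_t}$ converges along every residue class
of $t$. As the steps tend to zero, it converges. Translate the run so that all
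three limits vanish. Summation then gives
$\rho_j(t)=\Psi_j(t)+O(t^{-\bar q-1})$. By \eqref{eq:Phi}, for large $t$,
\[
\rho_0(t)\asymp t^{-\bar q},\qquad
\rho_0(t)-\rho_0(t+3)\asymp t^{-\bar q-1},\qquad\rho_1(t)<0 .
\]
Also $M_2\le-c$ for large $t$, so \eqref{eq:W} gives
$\bar u_2-\bar u_1\le M_2(W_2-W_1)\le-cs^2$. Hence
\[
\rho_2(t)\le-ct^{-\bar q-q}+O(t^{-\bar q-1})<0 .
\]

Choose $t_1$ large. For $i=1,2,3$ define $\psi_i$ by $\psi_i=0$ on
$(-\infty,0]$ and
\[
\psi_i'(\rho_0(t))=s(t)\qquad(t>t_1,\ t\equiv i),
\]
with $\psi_i'$ linear between consecutive nodes and constant beyond the largest
one. Then $\psi_i'$ is continuous, bounded and nondecreasing. Between
$\rho_0(t+3)$ and $\rho_0(t)$ its slope has the order
\[
t^{-q-1}/t^{-\bar q-1}=t^{1/2}\asymp\rho_0(t)^{\nu-1}.
\]
Thus $\psi_i''(\rho)\le C\rho^{\nu-1}$ for almost all $\rho>0$, and $\psi_i'$ is
$\nu$-H\"older. The convex function
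$\phi_0(y)=\sum_i\psi_i(\ip{a_i}{y})$ is minimal at $0$. For $t>t_1$ it
satisfies
\[
\nabla\phi_0(y_t)=s(t)a_t,\qquad0\le\phi_0(y_t)\le Ct^{-2q-1/2}.
\]

\emph{The motion along $\one$.} For $\bar y_t=\ip{\one}{y_t}$, \eqref{eq:Phi}
gives
\[
\bar y_t-\bar y_{t+1}
=\eta t^{-\bar q}\,\Gamma(s(t),k(t))+O(t^{-\bar q-1}).
\]
In case (a) we obtain $\bar y_{t+1}-\bar y_t\asymp t^{-1/2-2q}$. Since
$q\le1/4$, it follows that $\bar y_t\to\infty$. We take $\phi=\phi_0$.

In case (b) we obtain $\bar y_t-\bar y_{t+1}\asymp t^{-1-\delta}$, because
$\delta<\bar q$. After a translation along $\one$, which leaves the $\rho_j$
unchanged, $\bar y_t\asymp t^{-\delta}$. Define $\chi$ in the same way as the
$\psi_i$, from the values $\chi'(\bar y_t)=s(t)k(t)$ for $t>t_1$. These values
have the order $t^{-2q}$ and decrease by an amount of order $t^{-2q-1}$ per
step. So the slopes of $\chi'$ are nonnegative and at most
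$Ct^{\delta-2q}\le C$. Thus $\chi$ is convex, and $\chi'$ is bounded and
Lipschitz, hence $\nu$-H\"older. From
\[
(\bar y_t-\bar y_{2t})\chi'(\bar y_{2t})\le\chi(\bar y_t)
\le\bar y_t\chi'(\bar y_t)
\]
we get $\chi(\bar y_t)\asymp t^{-2q-\delta}$. We take
$\phi(y)=\phi_0(y)+\chi(\ip{\one}{y})$. Then $y_t\to0$ and
$\phi(y_t)\asymp t^{-2q-\delta}$.

In both cases $\phi$ is minimal at $0$, $\nabla\phi(y_t)=g_t$ for $t>t_1$, and
$\phi(y_t)$ is bounded. The products $\ip{g_n}{y_t}$ for $n\le t_1$ are bounded
as well; in case (a) this holds because $g_n$ is orthogonal to $\one$.
Lemma~\ref{lem:clock} with $s=1$, $T=\infty$ and a large $B$ finishes the
proof.
\end{proof}

Part (a) shows that Theorem~\ref{thm:fixed} does not extend to $\nu=1/3$. For
$\nu<1/3$ and small $\delta$, the run in part (b) has bounded gradients and
bounded weights, but $R(T)/\sqrt T\to\infty$. This remains true if $w^*$ is the
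best of the first $T$ iterates, because a small fixed fraction of the steps
already contributes the same order. Hence Theorem~4.4 and Corollary~4.5 of
\cite{BGW} fail for a fixed convex differentiable error function, for every
choice of parameters allowed in their algorithm.

\section{Conclusion and outlook}

The worst-case error sum of the unchanged ADAM-Optimizer has the order
$\min\{T,T^\pi+V\sqrt T+N\}$. With a positive stabilizer, the rate
$O(\sqrt T)$ is therefore guaranteed exactly when $\nu\ge1/3$, $V=O(1)$ and
$N=O(\sqrt T)$. Without a stabilizer, the first condition becomes $\nu=1$.
Theorem~\ref{thm:main} covers the passage between the two cases: the second
entry of $\Lambda_t$ takes over when $L\eta_t^\nu$ falls to the scale of
$\epsilon$.

Our bounds match in $T$, $V$ and $N$ for fixed parameters. We have not
determined the sharp dependence of the constants on the dimension and on the
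decay rates. Also open are the rate for a fixed function in dimensions two and
three, and constant momentum outside the admissible range.

\end{document}
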